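# The Exact Non-Adaptive Threshold of Concomitant and Multi-Type Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In concomitant group testing (ConcGT), introduced by Bui and Scarlett, a test is positive when it meets each of $m$ hidden disjoint sets. We determine the number of non-adaptive tests needed for vanishing error probability, including the leading constant. The result covers every fixed $m$, all fixed proportions between the set sizes, and every total size $k=n^{\theta+o(1)}$ with $0<\theta<1$, where $n$ is the number of items. The answer is $(c^*+o(1))k\ln n$, where $c^*$ is the value of an explicit linear program. The lower bound holds for all designs, and the upper bound is attained with nearly linear decoding time. The same theorem gives exact thresholds for group testing with inhibitors and for tropical group testing, and it contains the known threshold of standard group testing. For almost exact recovery, we find the threshold of every identifiable test rule that depends on capped counts of finitely many types. Finally, we find the optimal order of non-adaptive ConcGT for arbitrarily unequal set sizes.

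## I. Introduction

Group testing identifies a few special items in a large population by testing pools of items. The standard model has one kind of special item, and its non-adaptive theory is essentially complete. With $k\sim n^\theta$ defectives among $n$ items, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [2] showed that

$$
(1+o(1))\max\Big\{\frac{1-\theta}{\ln 2},\ \frac{\theta}{\ln^2 2}\Big\}\,k\ln n \tag{1}
$$

tests are necessary, and that this many suffice with polynomial-time decoding.

Much less is known when several kinds of item interact. In ConcGT [1], there are $m$ disjoint *semi-defective sets*, and a pool is positive exactly when it meets all of them. For $m=2$, Bui and Scarlett gave a randomized non-adaptive design with $O\big(\frac{s_{\max}^2}{s_{\min}}\log n\big)$ tests, where $s_{\max}$ and $s_{\min}$ are the two set sizes. They asked about designs with few stages for $m>2$, and about precise constants. We prove the counterpart of (1) for ConcGT, as a case of a theorem on tests with several types of item.

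### A. Motivation

An adaptive algorithm can find one item of each type and use these items to reduce ConcGT to standard group testing. A non-adaptive design has to learn all the types from the same pools, although a pool size that suits one type may not suit another. This raises three questions:

- When can each test still yield one bit of information?
- When it cannot, what is the best design?
- Can the types be separated efficiently without spending extra tests?

The same questions arise when one type suppresses another, so we use a formulation that covers both kinds of interaction.

### B. Problem formulation

Logarithms are natural, and $h$ is the binary entropy function. We write $e_1,\dots,e_m$ for the unit vectors and set $e_0=0$.

**Problem 1** (Multi-type group testing). An unknown labeling $\sigma:[n]\to\{0,\dots,m\}$ assigns a *type* to each item. The semi-defective sets $S_a=\sigma^{-1}(a)$, $a\in[m]$, have known sizes $s_a$. The *count vector* of a pool $X$ is $N(X)=(|X\cap S_a|)_{a\in[m]}$, and a test on $X$ returns $g(N(X))$ for a known *rule* $g$. The goal is to recover $\sigma$ up to a *symmetry*, meaning a permutation of $[m]$ that leaves $g$ invariant.

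Every rule is assumed to satisfy two conditions.

- *Saturation:* for some integer $u\ge1$, the value $g(v)$ depends only on the capped vector $\bar v=(\min\{v_a,u\})_{a\in[m]}$.
- *Identifiability:* for all distinct $a,b\in\{0,\dots,m\}$, the *pivotal set* $P_{ab}=\{v: g(v+e_a)\ne g(v+e_b)\}$ is nonempty.

A set of vectors is *unate* if its indicator is monotone in each coordinate, in a direction that depends only on the coordinate. We call $g$ *regular* if every pivotal set contains a unate pivotal set. The following rules are regular.

- **ConcGT:** $g(v)=\mathbf 1\{v_a\ge1\text{ for all }a\}$. For $a\neq0$, the set $P_{a0}=\{v_a=0,\ v_b\ge1\text{ for all }b\ne a\}$ is unate and is contained in each $P_{ab}$.
- **Inhibitors** [3]: $g(v)=\mathbf 1\{v_1\ge1,\ v_2=0\}$. The pivotal sets are $\{v_1=v_2=0\}$, $\{v_1\ge1,v_2=0\}$ and $\{v_2=0\}$.
- **Tropical testing with $m$ levels** [4]: $g(v)$ is the largest type present. For $a>b$, $P_{ab}=\{v_a=\dots=v_m=0\}$.

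Except in Theorem 3, we fix $g$ and let $n\to\infty$ with

$$
k=\sum_a s_a=n^{\theta+o(1)},\qquad \theta\in(0,1),\qquad s_a/k\to\alpha_a>0 .
$$

We write $\alpha_J=\sum_{a\in J}\alpha_a$. *Almost exact* recovery allows $o(k)$ mislabeled items. Our upper bounds use a random design and hold for each fixed $\sigma$. Our lower bounds hold for $\sigma$ uniform among the labelings with the given sizes, and hence also in the worst case.

**Counting bound:** A uniform $\sigma$ has entropy $(1-\theta+o(1))k\ln n$. With binary outcomes, vanishing error therefore requires $\big(\frac{1-\theta}{\ln2}-o(1)\big)k\ln n$ tests, even adaptively.

### C. Related work

**One type.** See [5] for a survey. The threshold (1) was attained in [2] by spatial coupling. That method has since been applied to noisy tests [6] and to threshold tests [7], and [8] gives an information-theoretic analysis of threshold tests. Two stages attain the counting bound in the standard model [2], [9].

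**Several types.** When $k$ is fixed, the capacity of screening designs with a nonsymmetric response goes back to Malyutov and Mateev [10]. For growing $k$, bounds are known for ConcGT [1], inhibitors [11] and tropical testing [4]. To our knowledge, the optimal constant over all designs and all sparsities was not known for any of these three models.

### D. Connection to hypergraph learning and multiple-access channels

A ConcGT test on $X$ is negative exactly when $[n]\setminus X$ contains some $S_a$. Thus ConcGT is equivalent to learning a hypermatching with edge-detecting queries, for which [12] gives algorithms with $\mathrm{poly}(n)$ queries.

One can also regard the $m$ sets as users of a multiple-access channel. This suggests one information constraint for each subset of the types. Exact recovery adds a second family of constraints, because every semi-defective item must influence some test.

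### E. Contributions

We describe a test by two *loads*. It contains $\lambda n/k$ fresh items, together with an *anchor* of $\nu n/k$ items that is reused in many tests.

Let $Z$ and $M$ be independent vectors with independent Poisson coordinates of means $\lambda\alpha_a$ and $\nu\alpha_a$, respectively. For nonempty $J\subseteq[m]$ and distinct $a,b\in\{0,\dots,m\}$, define

$$
i_J(v,\lambda)=H\big(g(v+Z)\mid Z_{[m]\setminus J}\big),\qquad
d_{ab}(v,\lambda)=-\lambda\ln\Pr[v+Z\notin P_{ab}],
$$

and let $I_J(\nu,\lambda)=\mathbb E\,i_J(M,\lambda)$ and $D_{ab}(\nu,\lambda)=\mathbb E\,d_{ab}(M,\lambda)$.

Let $c^*$ be the least total mass of a measure $\mu$ on pairs $(\nu,\lambda)$ such that

$$
\int I_J\,d\mu\ \ge\ (1-\theta)\,\alpha_J\quad\text{for all }J, \tag{2}
$$

$$
\int D_{ab}\,d\mu\ \ge\ \theta\quad\text{for all }a\ne b. \tag{3}
$$

Let $c_0$ be the least mass subject to (2) alone.

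Both minima are attained by measures with finite support. To see this, note that a vector with all coordinates at least $u$ lies in no pivotal set. Hence

$$
\Pr[v+Z\notin P_{ab}]=\Omega\big(\min\{1,\lambda\}^{mu}\big),\qquad \Pr[v+Z\in P_{ab}]=O\big(e^{-\Omega(\lambda)}\big). \tag{4}
$$

By (4) and saturation, $I_J$ and $D_{ab}$ extend continuously to the compact square $[0,\infty]^2$. They vanish when $\lambda\in\{0,\infty\}$ or $\nu=\infty$, and by identifiability they are positive elsewhere. Compactness and Carathéodory's theorem now give the claim.

**Theorem 1** (Exact recovery). *Fix $\epsilon>0$.*

*(i) For every rule and all large $n$, there is a non-adaptive design with at most $(c^*+\epsilon)k\ln n$ tests from which $\sigma$ is recovered with probability at least $1-\epsilon$ in time $O(n\log^2n)$.*

*(ii) For every regular rule, and in particular for ConcGT, the error probability of non-adaptive designs with at most $(c^*-\epsilon)k\ln n$ tests is bounded away from zero, whatever the decoder.*

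Letting $\epsilon$ decrease slowly in (i) gives $(c^*+o(1))k\ln n$ tests, vanishing error and time $n^{1+o(1)}$. For standard group testing, $I_{\{1\}}$ and $D_{10}$ are both maximized at $(0,\ln2)$, which gives (1).

**Theorem 2** (Almost exact recovery and two stages). *For almost exact recovery, both parts of Theorem 1 hold for every rule, with $c_0$ in place of $c^*$. Moreover, two stages and $(c_0+\epsilon)k\ln n$ tests suffice for exact recovery with probability at least $1-\epsilon$.*

An optimal measure for (2) also satisfies (3) when $\theta$ is small. So for small $\theta$ these theorems give the exact-recovery threshold of every rule, regular or not.

For ConcGT we obtain an explicit criterion for when adaptivity helps. Let $q_a=1-e^{-\lambda\alpha_a}$ and $Q_J=\prod_{a\in J}q_a$, with $\lambda$ chosen so that $Q_{[m]}=1/2$.

**Corollary 1** (One bit per test). *Non-adaptive ConcGT attains the counting bound if and only if, for all $J$ and $a$,*

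$$
Q_{[m]\setminus J}\,h(Q_J)\ge\alpha_J\ln2
\quad\text{and}\quad
-\lambda\ln\big(1-(1-q_a)Q_{[m]\setminus\{a\}}\big)\ge\frac{\theta\ln2}{1-\theta}. \tag{5}
$$

*For sets of equal size, this happens if and only if*

$$
\theta\le\theta_m:=\frac{L_m}{L_m+\ln2},\qquad L_m=m\,\ln\big(1-2^{-1/m}\big)\,\ln\frac{3-2^{1/m}}2 ,
$$

*and two stages attain the counting bound for every $\theta$.*

For $m=1,2,3,10$ we have $\theta_m\approx0.409,\ 0.451,\ 0.487,\ 0.588$, and $1-\theta_m\sim2/\ln m$ as $m\to\infty$. Thus, with many equal types, adaptivity is unnecessary at almost all sparsities. Imbalance has the opposite effect. For $m=2$, numerical evaluation shows that (5) fails at every sparsity once the size ratio exceeds about $1.225$.

The conclusion of Theorem 1(ii) cannot in general be strengthened to an error probability tending to one. For $m=2$, two random anchors meet only $S_1$ and only $S_2$, respectively, with constant probability. On that event, two standard designs reach the counting bound for $\theta<0.409$, even if (5) fails.

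Our last result allows set sizes of different orders.

**Theorem 3** (Arbitrary sizes). *Fix $m$, $\theta<1$ and an error probability $\delta\in(0,1)$. For ConcGT with $n^\theta\ge s_1\ge\dots\ge s_m\ge1$, the optimal number of non-adaptive tests is*

$$
\Theta\Big(s_1\log n\ \prod_{a=2}^m\frac{s_1}{s_a}\Big).
$$

In particular, the factor $s_{\max}^2/s_{\min}$ in [1] is necessary.

### F. Comparisons

Table I compares our bounds with the randomized bounds of [1].

| Setting | Bui and Scarlett [1], $m=2$ | This paper, any fixed $m$ |
|---|---|---|
| One stage, comparable sizes | $\Theta(k\log n)$ | $(c^*+o(1))k\ln n$, optimal |
| Two stages, equal sizes | $\Theta(k\log n)$ | $(1+o(1))k\log_2\frac nk$, optimal |
| One stage, arbitrary sizes | $\Omega(s_1\log n)$ and $O\big(\frac{s_1^2}{s_2}\log n\big)$ | $\Theta\big(s_1\log n\prod_a\frac{s_1}{s_a}\big)$ |

*Table I. Numbers of tests for ConcGT. The decoders of [1] are faster than ours when the sets are small.*

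### G. Overview of techniques

The design follows the architecture of [2]: a small seed, a spatially coupled ring of tests, and a clean-up step based on expansion. Adding a fixed set to many tests is the device of [1]. Using coupling to reach a multiple-access capacity region is known in coding theory [13].

The main new step in the upper bound is Lemma 4. Each type has its own decoding front, and the progress of one type depends on the positions of the others. We show that under (2) some front can always advance, wherever the fronts are.

The lower bound uses a correlation inequality to find items that influence no test, as in [14] and [2]. With several types, items that occur in very many tests can be useful, since they supply missing types. We condition on these items, and this produces the anchor load $\nu$. A variance estimate then turns the expected number of undetectable items into an actual pair whose types can be exchanged.

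## II. Randomized Designs

This section proves the upper bounds in Theorems 1 and 2. We use $(c^*+O(\epsilon))k\ln n$ tests, which suffices after rescaling $\epsilon$. Large integers $\rho,w,\ell$ and then small constants $\xi,\gamma,\eta$ are chosen in that order, independently of $n$. "With high probability" (w.h.p.) refers to $n\to\infty$ with these constants fixed.

### A. Encoding procedure

Take an optimal measure with finite support, multiply it by $1+\epsilon$, and add mass $\epsilon$ at $(1,\frac12)$. Denote the atoms by $(\nu_i,\lambda_i)$ and their masses by $c_i$. All constraints now hold strictly.

**1) Anchors.** Partition the items uniformly at random into $R=\rho^3$ *pieces* of size $\lfloor n/(k\rho^2)\rfloor$ and $\ell$ *compartments* $V_1,\dots,V_\ell$, whose sizes differ by at most one. W.h.p., each *cell* $V_f\cap S_a$ has size $(1+o(1))\alpha_ak/\ell$.

Call the pieces *typical* if each contains at most one semi-defective item, and for every $a\in[m]$ the number containing an item of type $a$ is within $\rho^{2/3}$ of $\alpha_a\rho$. The counts in the pieces converge to independent Poisson variables of means $\alpha_a/\rho^2$. A union bound and Chebyshev's inequality show that the pieces are typical with probability $1-O(\rho^{-1/3})-o(1)$, which is at least $1-\epsilon/2$ for large $\rho$.

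From now on we condition on a partition with these properties. The *type of a piece* is the type of its semi-defective item, or $0$ if it has none.

A *kind* $\kappa$ consists of an atom $i$ and a choice of $\lfloor\nu_i\rho^2\rfloor$ pieces. Its anchor $A_\kappa$ is the union of these pieces. Put $\lambda_\kappa=\lambda_i$ and $M_\kappa=N(A_\kappa)$, and divide $c_i$ equally among the kinds of atom $i$ to obtain weights $c_\kappa$.

For a uniformly chosen kind of atom $i$, the vector $M_\kappa$ is multivariate hypergeometric. As $\rho\to\infty$ it converges to the Poisson vector of mean $\nu_i\alpha$, uniformly over typical pieces. For large $\rho$ we therefore have

$$
\sum_\kappa c_\kappa\, i_J(M_\kappa,\lambda_\kappa)>(1-\theta)\alpha_J\quad\text{for all }J, \tag{6}
$$

$$
\sum_\kappa c_\kappa\, d_{ab}(M_\kappa,\lambda_\kappa)>\theta\quad\text{for all }a\ne b, \tag{7}
$$

$$
\text{for all }a\ne b,\text{ some kind has }\lambda_\kappa=\tfrac12\text{ and }M_\kappa\in P_{ab}. \tag{8}
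$$

We also take $\rho$ large enough that each nonzero type has at least $u+1$ pieces. There are finitely many assignments of types to pieces, so the later constants can be chosen to work for all typical assignments.

**2) Seed tests.** The *seed* consists of the pieces and $V_1,\dots,V_w$. We apply the following lemma to it with $k_0=2wk/\ell$.

**Lemma 1.** *Let $X$ contain at most $k_0$ semi-defective items. With $2^R(1+\lceil4k_0\rceil\lceil16\ln n\rceil)$ non-adaptive tests, one can w.h.p. find the types of all pieces and of all items of $X$, up to one common symmetry.*

*Proof.* Test all $2^R$ unions of pieces. Find an assignment of types to pieces that reproduces these outcomes and uses each nonzero type at least $u+1$ times.

In any such assignment, the pieces other than two given pieces of different types realize every vector in $\{0,\dots,u\}^m$. By identifiability, two pieces have the same type exactly when replacing one by the other never changes an outcome. Likewise, a piece has type $0$ exactly when adding it never changes an outcome. The assignment therefore differs from the true one by a permutation of $[m]$. This permutation preserves $g$ on $\{0,\dots,u\}^m$, so it is a symmetry.

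Next, repeat the following $\lceil16\ln n\rceil$ times. Throw the items of $X$ independently into $\lceil4k_0\rceil$ bins, and test each bin together with each union of pieces.

Suppose the bin of $x$ contains no other semi-defective item. Then the unions of pieces not containing $x$ reveal $g(v+e_{\sigma(x)})$ for all $v\in\{0,\dots,u\}^m$, which determines $\sigma(x)$. This happens with probability at least $3/4$ in each repetition. By Hoeffding's inequality, a majority vote fails for $x$ with probability at most $n^{-2}$. ∎

**3) Coupled tests.** For $j\in[\ell]$, *window* $j$ consists of $V_j,\dots,V_{j+w-1}$, with indices modulo $\ell$. For each window and each kind $\kappa$, create

$$
\Delta_\kappa=\Big\lceil\frac{c_\kappa\lambda_\kappa\ln n}{w}\Big\rceil\ \text{ layers, each of }\ \Big\lceil\frac{wk}{\ell\lambda_\kappa}\Big\rceil\text{ tests.}
$$

In each layer, every item of the window joins one uniformly random test, and all these choices are independent. The anchor $A_\kappa$ is added to every test of the layer.

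Fix an item $x$ in a compartment. Its tests in different layers are independent. In each such test of kind $\kappa$, the numbers of other items from the cells of the window converge to independent Poisson variables, uniformly in $x$. A cell of type $a$ has mean $\beta_{\kappa a}=\lambda_\kappa\alpha_a/w$.

### B. Decoding and correctness

First decode the seed by Lemma 1. Then apply the symmetry that makes the type proportions in the seed closest to $\alpha$. For large $n$, the resulting labels differ from $\sigma$ by a symmetry that preserves $\alpha$.

This symmetry is independent of the coupled layers. It changes neither the outcomes nor the properties of the partition, so we may assume it is the identity. The decoder now knows $\sigma$ on the seed, and it knows every $M_\kappa$.

**1) Limiting the spread of errors.** Let $E$ be a set of items in the compartments. An item $x$ in a compartment is *exposed to $E$* if at least $\gamma\ln n$ of its coupled tests contain an item of $E\setminus\{x\}$.

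**Lemma 2.** *For each $\gamma>0$ there is an $\eta>0$ such that, w.h.p., at most $|E|/2$ items are exposed to $E$, simultaneously for all $E$ with $|E|\le\eta k$.*

*Proof.* If the claim fails, add $\lfloor|E|/2\rfloor+1$ exposed items to $E$. This gives a set of $q\le2\eta k$ items, at least $q/3$ of which are exposed.

Reveal the choices of these $q$ items one at a time. There are at most $Cq\ln n$ choices, for a constant $C$. At least $q\gamma\ln n/6$ of them must select a test already chosen by another of the $q$ items. Each choice does so with conditional probability at most $C'\eta$, because a layer has $\Omega(k)$ tests. The failure probability is thus at most

$$
\sum_{q\ge1}n^q\,2^{Cq\ln n}\,(C'\eta)^{q\gamma\ln n/6},
$$

which tends to zero if $\eta$ is small. ∎

**2) Choosing a front to advance.** The decoder estimates the cells one at a time. Its state is a vector of *fronts* $(f_1,\dots,f_m)$, meaning that it has estimated $V_f\cap S_a$ for all $f\le f_a$. Initially every $f_a$ equals $w$. Let $J=\{a:f_a<\ell\}$ be the set of unfinished types.

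For $a\in J$ and any integer $j$, let $r_a(j)$ be the number of integers in $[j,j+w-1]$ that exceed $f_a$. For $a\notin J$, put $r_a(j)=0$. In window $j$, the decoder treats these $r_a(j)$ cells of type $a$ as *unknown* and the other cells as *known*. In particular, for an unfinished type it ignores seed cells reached by wrapping around the ring.

The *observation* of $x$ in a test consists of the outcome and the capped count vector of the items other than $x$ from known cells. For an item of type $b$ and a test of kind $\kappa$ in window $j$, its law converges to the law $\mathsf P^b_{\kappa j}$ of

$$
\big(\bar K,\ g(M_\kappa+K+U+e_b)\big).
$$

Here all coordinates of $K$ and $U$ are independent Poisson variables, with $\mathbb EU_a=r_a(j)\beta_{\kappa a}$ and $\mathbb EK_a=(w-r_a(j))\beta_{\kappa a}$.

For $a\in J$, the evidence available for the next cell of type $a$ is

$$
\mathcal E_a=\sum_\kappa\frac{c_\kappa\lambda_\kappa}{w}\sum_{j=f_a+2-w}^{f_a+1}\mathrm{KL}\big(\mathsf P^a_{\kappa j}\,\big\|\,\mathsf P^0_{\kappa j}\big).
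$$

We bound it using the following inequality, which is proved in Appendix A.

**Lemma 3.** *Let $A\subseteq[m]$. For $a\in A$, let $B_a$ and $B'_a$ be Poisson with means $\beta_a>0$ and $(r_a-1)\beta_a\geq 0$, all independent, and suppose $\beta=\sum_a\beta_a\le1/2$. Let $\mathsf O$ be the output of a channel with finite output alphabet and input $B+B'$. Write $\mathsf P^0$ for its law, and $\mathsf P^a$ for the output law on input $B+B'+e_a$. Then*

$$
I(B;\mathsf O)\le\sum_{a\in A}\beta_a\,\mathrm{KL}(\mathsf P^a\|\mathsf P^0)+O\Big(\sum_{a\in A}\frac{\beta_a}{r_a}+\beta^2\ln\frac1\beta\Big),
$$

*where the implied constant depends only on $m$.*

**Lemma 4.** *If $w$ is large enough, then for every $\ell$ and every state with $J\ne\emptyset$, some $a\in J$ has $\mathcal E_a>1-\theta$.*

*Proof.* Fix $\kappa$. For each integer $j$, let $\Phi(j)=H(g(M_\kappa+K+U)\mid K)$, with $K$ and $U$ defined by $r(j)$ as above. For very negative $j$ we have $\Phi(j)=0$. For large $j$ we have $\Phi(j)=i_J(M_\kappa,\lambda_\kappa)$.

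The difference $r_a(j)-r_a(j-1)$ equals one for $a$ in

$$
A(j)=\{a\in J:\ j\le f_a+1\le j+w-1\},
$$

and equals zero otherwise. For $a\in A(j)$, let $B_a$ be the part of $U_a$ due to one unknown cell. Passing from $j$ to $j-1$ amounts to revealing $B$. Since $K$ is independent of $B$,

$$
\Phi(j)-\Phi(j-1)=I(B;\mathsf O),\qquad\text{where }\mathsf O=\big(\bar K,g(M_\kappa+K+U)\big).
$$

Apply Lemma 3 and sum over $j$. At most $mw$ values of $j$ contribute, and each has $\beta=O(1/w)$. As $j$ runs over the values with $a\in A(j)$, the number $r_a(j)$ runs through $1,\dots,w$. The error terms therefore sum to $O(\ln w/w)$, and

$$
i_J(M_\kappa,\lambda_\kappa)\le\sum_{a\in J}\frac{\lambda_\kappa\alpha_a}{w}\sum_{j:\,a\in A(j)}\mathrm{KL}\big(\mathsf P^a_{\kappa j}\|\mathsf P^0_{\kappa j}\big)+O\Big(\frac{\ln w}{w}\Big).
$$

The error bound does not depend on $\ell$ or on the state. Multiply by $c_\kappa$, sum over $\kappa$ and use (6). For large $w$ this gives $\sum_{a\in J}\alpha_a\mathcal E_a>(1-\theta)\alpha_J$, and the lemma follows. ∎

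**3) Advancing the front.** Choose the smallest type $a$ supplied by Lemma 4. For each $x\in V_{f_a+1}$, each kind $\kappa$ and each window $j$ containing $x$, form the empirical law of the $\Delta_\kappa$ observations of $x$, using the current estimates of the known cells.

Accept $x$ as type $a$ if every one of these laws is within total variation distance $2\xi$ of the corresponding $\mathsf P^a_{\kappa j}$. Then increase $f_a$ by one. There are at most $m\ell$ steps, and their order does not depend on the coupled layers.

To analyze a step, first compute the observations from the *true* known cells. Call $x$ *bad* in either of the following cases:

- $\sigma(x)=a$, and some empirical law is farther than $\xi$ from its target;
- $\sigma(x)\ne a$, and all empirical laws are within $3\xi$ of their targets.

We bound the probability of being bad according to the type of $x$.

*Type $a$.* The probability is $o(1)$ by the law of large numbers.

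*Type $b\notin\{0,a\}$.* Take the kind given by (8). With probability $e^{-1/2}>1/2$ we have $K+U=0$, and then types $a$ and $b$ give different outcomes. Hence $\mathsf P^a_{\kappa j}\ne\mathsf P^b_{\kappa j}$. For small $\xi$, the probability is again $o(1)$.

*Type $0$.* Recall that $\Delta$ independent samples from $\mathsf P$ have empirical law $\mathsf Q$ with probability at most $e^{-\Delta\,\mathrm{KL}(\mathsf Q\|\mathsf P)}$. There are only $(\ln n)^{O(1)}$ tuples of empirical laws. Since $\mathrm{KL}$ is jointly lower semicontinuous and $\mathcal E_a>1-\theta$, the probability is at most $n^{-(1-\theta)-\Omega(1)}$ for small $\xi$.

The expected number of bad items over all steps is therefore $o(k)$, and w.h.p. their number is $o(k)$.

We now return to the actual decoder. Choose $\gamma$ so that $\gamma\ln n\le\xi\Delta_\kappa$ for all $\kappa$. Let $E$ be the set of items on which some earlier decision was wrong. If $x$ is not exposed to $E$, its computed empirical laws are within $\xi$ of the true ones. If $x$ is also not bad, the decision on $x$ is correct.

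By Lemma 2, each step adds at most $|E|/2+o(k)$ items to $E$. The number of steps is bounded, so $|E|=o(k)$ throughout. Give each non-seed item a type for which it was accepted, or type $0$ if there is none. This yields an estimate with $o(k)$ errors.

We have not yet used (7). Starting from an optimal measure for (2) alone, we have thus proved the almost exact upper bound in Theorem 2.

**4) Removing the remaining errors.** Let $x$ be a non-seed item of type $a\ne0$, and let $b\ne a$. Count the coupled tests of $x$ whose outcome would change if $x$ had type $b$.

The item lies in $w\Delta_\kappa\ge c_\kappa\lambda_\kappa\ln n$ tests of kind $\kappa$. Each is counted independently with probability $p_\kappa+o(1)$, where $-\lambda_\kappa\ln(1-p_\kappa)=d_{ab}(M_\kappa,\lambda_\kappa)$. For $z\in(0,1)$, the probability that the count is below $2\gamma\ln n$ is at most

$$
z^{-2\gamma\ln n}\prod_\kappa\big(1-p_\kappa+zp_\kappa+o(1)\big)^{c_\kappa\lambda_\kappa\ln n}.
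$$

By (7), this is at most $n^{-\theta-\Omega(1)}$ if $z$ and then $\gamma$ are small. So w.h.p. the count is at least $2\gamma\ln n$ for all such $x$ and $b$.

The decoder now performs $\lceil\log_2n\rceil$ rounds, updating all non-seed items simultaneously. Let $W_b(x)$ be the number of coupled tests of $x$ that contradict the current estimate when $x$ is given type $b$. The new type of $x$ is the smallest $b\in\{0,\dots,m\}$ with $W_b(x)<\gamma\ln n$, or $0$ if there is none.

Let $E$ be the current set of errors, and suppose $x$ is not exposed to $E$. Then $W_{\sigma(x)}(x)<\gamma\ln n$. If $\sigma(x)=0$, the update is correct because $0$ is tried first. Otherwise every $b\ne\sigma(x)$ has $W_b(x)\ge2\gamma\ln n-\gamma\ln n$, so the update is again correct. By Lemma 2, each round at least halves the number of errors, and none remain at the end.

### C. Complexity

There are $(\sum_\kappa c_\kappa+o(1))k\ln n=(c^*+O(\epsilon))k\ln n$ coupled tests. There are $O(2^R(w/\ell)k\ln n)$ seed tests, which is at most $\epsilon k\ln n$ for large $\ell$.

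Decoding the seed, advancing a front, and performing a round each take $O(n\log n)$ time. The total time is $O(n\log^2n)$, and the error probability is at most $\epsilon/2+o(1)$. This proves Theorem 1(i).

### D. Two-stage design

In the first stage, run the almost exact design. With probability at least $1-\epsilon/2-o(1)$, the pieces are typical, at most $2k$ items receive a nonzero type, and at most $k_0=\epsilon2^{-R}k$ semi-defective items receive type $0$.

In the second stage, test each item of nonzero estimated type with every union of pieces, declaring failure if there are more than $2k$ such items. As in the proof of Lemma 1, this finds their types with $O(k)$ tests. At the same time, apply Lemma 1 to the remaining items, using $O(\epsilon k\ln n)$ tests. This proves the two-stage claim of Theorem 2.

## III. Lower Bounds

Since $\sigma$ is uniform, we may assume the design is deterministic. Suppose that along a sequence of values of $n$, designs with $T\le ck\ln n$ tests have error probability tending to zero. We construct a measure of mass at most $c$ that satisfies (2). For exact recovery with a regular rule, we show that it also satisfies (3). This proves the lower bounds of both theorems.

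### A. The load profile of a design

Call a test *dense* if it has more than $(n/k)\ln^2n$ items, and *sparse* otherwise. With probability $1-n^{-\omega(1)}$, every dense test contains at least $u+1$ items of each nonzero type.

Call an item *heavy* if it lies in more than $\ln^4n$ sparse tests, and *light* otherwise. The sparse tests have total size $O(n\ln^3n)$, so there are $o(n)$ heavy items.

For a sparse test $t$, define $\nu_t$ and $\lambda_t$ so that it has $\nu_tn/k$ heavy items and $\lambda_tn/k$ light items. Place mass $1/(k\ln n)$ at each point $(\nu_t,\lambda_t)$. Along a subsequence, these measures converge weakly to a measure $\mu$ on $[0,\infty]^2$ of mass at most $c$.

By Poisson approximation, the capped count vectors of the heavy and light parts of $t$ are jointly within $o(1)$ in total variation of $(\bar M,\bar Z)$ at loads $(\nu_t,\lambda_t)$. This holds uniformly in $t$, because it holds along every sequence of tests whose loads converge in $[0,\infty]^2$.

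### B. The information constraints

Fix $J$. Let $G$ consist of the types of the heavy items and the sets $S_a$ with $a\notin J$. The types of the heavy items have entropy at most $o(n)\cdot O(\frac kn\ln n)=o(k\ln n)$. Also $H(S_a)=(\alpha_a(1-\theta)+o(1))k\ln n$. Therefore

$$
H(\sigma\mid G)\ge\big((1-\theta)\alpha_J-o(1)\big)k\ln n .
$$

Let $Y$ be the vector of outcomes. At most $m!\,((m+1)n)^{o(k)}$ labelings are within $o(k)$ errors of a given estimate, up to symmetry. Even under almost exact recovery, Fano's inequality thus gives $H(\sigma\mid Y)=o(k\ln n)$. It follows that

$$
\big((1-\theta)\alpha_J-o(1)\big)k\ln n\le H(Y\mid G)\le\sum_tH(Y_t\mid G).
$$

Each dense test contributes $o(1)$. For a sparse test, $G$ determines the heavy counts and the light counts of the types outside $J$. Hence $H(Y_t\mid G)\le I_J(\nu_t,\lambda_t)+o(1)$. Dividing by $k\ln n$ and passing to the limit gives (2).

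### C. The exact recovery constraints

If $P_{a'b'}\subseteq P_{ab}$, then $D_{a'b'}\le D_{ab}$. By regularity it suffices to prove (3) when $P_{ab}$ is unate. Suppose instead that $\int D_{ab}\,d\mu\le\theta-3\delta$ for such a pair and some $\delta>0$. We will find two items whose types can be exchanged without changing any outcome.

**1) An independent model.** Give each item an independent *color*, equal to $0$ with probability $1/2$ and to $a'\in[m]$ with probability $s_{a'}/(2k)$. Independently, make each item *active* with probability $p=2(1-k^{-1/3})k/n$. Let $\sigma'(x)$ be the color of $x$ if $x$ is active, and $0$ otherwise.

W.h.p., each nonzero type of $\sigma'$ falls short of its required size by between $0$ and $2k^{2/3}$ items. In that case, obtain $\sigma$ by promoting uniformly random items of type $0$ to fill the shortfalls. Otherwise draw $\sigma$ afresh. The construction is invariant under permutations of the items, so $\sigma$ is uniform.

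Call a light item *eligible* if all its sparse tests have $\lambda_t\ge\ln^{-2}n$. At most $Tn/(k\ln^2n)=o(n)$ light items are ineligible. Call an eligible item $x$ *masked* if, for every sparse test $t\ni x$, the count vector of $t\setminus\{x\}$ under $\sigma'$ lies outside $P_{ab}$.

**2) The expected number of masked items.** Let $\mathcal G$ record all colors and the activity of the heavy items. It determines the count vector $M_t$ of the heavy part of each sparse test under $\sigma'$. Poisson approximation gives

$$
\mathbb E\sum_td_{ab}(M_t,\lambda_t)=\Big(\int D_{ab}\,d\mu+o(1)\Big)k\ln n .
$$

By Markov's inequality, with probability at least $\delta-o(1)$,

$$
\sum_td_{ab}(M_t,\lambda_t)\le(\theta-2\delta)\,k\ln n. \tag{9}
$$

W.h.p., each color also has its expected proportion, up to $o(1)$, among the eligible items and in the light part of every sparse test with $\lambda_t\ge\ln^{-2}n$. This is because all these sets have size $n^{\Omega(1)}$. Condition on a value of $\mathcal G$ with these properties and (9). Only the activity bits of the light items remain random.

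For an eligible $x$ in a sparse test $t$, let $q_{tx}$ be the probability that the count vector of $t\setminus\{x\}$ lies outside $P_{ab}$. Then, uniformly,

$$
-\lambda_t\ln q_{tx}=d_{ab}(M_t,\lambda_t)+o(1). \tag{10}
$$

Indeed, replacing the binomial counts by Poisson counts of the same means changes $q_{tx}$ by $O(p\ln^2n)=n^{-\Omega(1)}$. This is negligible by (4), since $\ln^{-2}n\le\lambda_t\le\ln^2n$. The means are $\lambda_t(\alpha+o(1))$, and by (4) the function $d_{ab}$ is continuous in $\alpha$, uniformly in $\lambda$.

Harris's inequality [15] states that increasing events on independent bits are positively correlated. Here each activity bit affects at most one coordinate of the count vectors, and $P_{ab}$ is unate. After complementing the bits of some colors, all the events defining the $q_{tx}$ are increasing. Hence

$$
\Pr[x\text{ is masked}]\ge\prod_{\text{sparse }t\ni x}q_{tx}.
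$$

Average the negative logarithm over the eligible items of one color. Test $t$ contains a fraction at most $(1+o(1))\lambda_t/k$ of these items. By (9) and (10), the average is at most $(\theta-2\delta+o(1))\ln n$. By Jensen's inequality, the average probability of being masked is at least $n^{-\theta+2\delta-o(1)}$.

Let $F$ be the number of active masked items of this color. Whether $x$ is masked is independent of its own activity, so $\mathbb EF\ge n^\delta$ for large $n$.

**3) Concentration.** For a light item $x$, let $\Gamma(x)$ consist of $x$ and the light items that share a sparse test with it. This relation is symmetric, and $|\Gamma(x)|\le1+(n/k)\ln^6n$. Put $L=\ln^7n$. The event $\mathcal B$ that every $\Gamma(x)$ contains at most $L$ active items has probability $1-n^{-\omega(1)}$.

Let $F^{(y)}$ be the value of $F$ after resampling the bit of $y$. The Efron–Stein inequality [16] states that

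$$
\operatorname{Var}F\le\sum_y\mathbb E\,(F-F^{(y)})_+^2 .
$$

Resampling $y$ can remove an item $x$ from the count only if $y\in\Gamma(x)$ and the bit of $y$ changes. On $\mathcal B$ this gives $(F-F^{(y)})_+\le L$. Moreover, for each counted $x$, the probabilities that the bits in $\Gamma(x)$ change on resampling sum to at most $L+p|\Gamma(x)|\le2L$. Therefore

$$
\operatorname{Var}F\le2L^2\,\mathbb EF+o(1).
$$

By Chebyshev's inequality, w.h.p. there are more than $L$ active masked items of each color.

**4) Exchanging two types.** On $\mathcal B$ we can now choose active masked items $x$ and $y$, of colors $a$ and $b$, with $y\notin\Gamma(x)$. These two items and their sparse tests comprise $O((n/k)\ln^6n)$ items. The $O(k^{2/3})$ random promotions avoid all of them w.h.p.

Exchange the types of $x$ and $y$ in $\sigma$. No sparse test changes, because each contains at most one of the two items and that item is masked. No dense test changes, because it remains saturated. The new labeling has the same sizes as $\sigma$. It is not equivalent to $\sigma$ under a symmetry, since it agrees with $\sigma$ on some item of every type.

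Thus, with probability at least $\delta-o(1)$, at least two equivalence classes of labelings explain the outcomes. All consistent classes have the same posterior probability. The error probability is therefore at least $\delta/2-o(1)$, a contradiction. This proves (3) and completes the proofs of Theorems 1 and 2. ∎

## IV. Conclusion

We have determined the exact non-adaptive threshold for ConcGT with any fixed number of sets of comparable sizes, and more generally for every regular rule. It is attained by mixing finitely many pool and anchor sizes, with nearly linear decoding time.

Three cases remain open. For rules that are not regular, such as threshold tests, we only place the exact-recovery constant between $c_0$ and $c^*$, and these may differ when $\theta$ is large. For set sizes of different orders, Theorem 3 does not give the constant. Our analysis also does not cover a number of types that grows with $n$.

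## Appendix A: Proof of Lemma 3

Let $\psi(z)=z-z\ln z$. This function is concave on $[0,\infty)$ with $\psi(0)=0$, so it is subadditive. It is increasing on $[0,1]$. Put

$$
\hat B_a=\mathbb E[B_a\mid\mathsf O],\qquad p_a=\Pr[B=e_a\mid\mathsf O]\le\hat B_a .
$$

The Poisson identity $\mathbb E[B_af(B)]=\beta_a\mathbb Ef(B+e_a)$ gives $\hat B_a=\beta_a\mathsf P^a(\mathsf O)/\mathsf P^0(\mathsf O)$. Hence

$$
\mathbb E\,\psi(\hat B_a)=\psi(\beta_a)-\beta_a\,\mathrm{KL}(\mathsf P^a\|\mathsf P^0). \tag{11}
$$

Since $\ln j!\le j(j-1)$, the Poisson mass function gives

$$
H(B)=\sum_a\big(\psi(\beta_a)+\mathbb E\ln B_a!\big)\le\sum_a\psi(\beta_a)+\beta^2. \tag{12}
$$

Now merge all values of $B$ other than the unit vectors into one value. Using $-(1-z)\ln(1-z)\ge z-z^2$ with $z=\sum_ap_a$, and then subadditivity, we get

$$
H(B\mid\mathsf O)\ge\mathbb E\Big[\sum_a\psi(p_a)-\Big(\sum_ap_a\Big)^2\Big]
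\ge\sum_a\mathbb E\big[\psi(\hat B_a)-\psi(\hat B_a-p_a)-m\hat B_a^2\big]. \tag{13}
$$

We have $\mathbb E[\hat B_a-p_a]=\beta_a(1-e^{-\beta})\le\beta^2$, so Jensen's inequality gives $\mathbb E\,\psi(\hat B_a-p_a)\le\psi(\beta^2)$.

Also $\mathbb E[B_a\mid B+B']=(B_a+B'_a)/r_a$, and $\mathsf O$ depends on $B$ only through $B+B'$. Therefore

$$
\mathbb E\hat B_a^2\le\frac{\mathbb E(B_a+B'_a)^2}{r_a^2}=\frac{\beta_a}{r_a}+\beta_a^2 .
$$

Subtracting (13) from (12) and substituting (11) proves the lemma. ∎

## Appendix B: Proof of Corollary 1

For ConcGT we have $I_{[m]}(\nu,\lambda)\le\ln2$. The inequality is strict when $\nu>0$, because with positive probability the anchor alone makes the test positive. Equality thus holds only at the point with $\nu=0$ and $Q_{[m]}=1/2$.

The minimum defining $c^*$ is attained. So $c^*=(1-\theta)/\ln2$ exactly when placing this mass at that point is feasible. There,

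$$
I_J=Q_{[m]\setminus J}\,h(Q_J),\qquad D_{a0}=-\lambda\ln\big(1-(1-q_a)Q_{[m]\setminus\{a\}}\big),
$$

and $D_{ab}\ge D_{a0}$ for $a\ne0$. This gives (5).

For equal sizes, $q_a=2^{-1/m}$. Put $y=2^{-|J|/m}\in[\frac12,1]$. The first condition in (5) becomes $h(y)\ge-2y\ln y$, that is,

$$
y\ln y-(1-y)\ln(1-y)\ge0 .
$$

The left side is concave on $[\frac12,1]$ and vanishes at both ends, so the condition holds. Thus $c_0=(1-\theta)/\ln2$, and Theorem 2 gives the two-stage claim. Finally $D_{a0}=L_m$, so the second condition in (5) is $\theta\le\theta_m$. ∎

## Appendix C: Proof of Theorem 3

Write $\Lambda=\prod_{a\ge2}(s_1/s_a)$.

**Lower bound.** Fix a test $t$ and put $z=|t|s_1/n$. Let $P$ be the probability that $t$ meets all of $S_2,\dots,S_m$. Let $P'$ be the probability that it does so and also misses $S_1$.

A union bound over the tuples in $t$ with one item of each type $2,\dots,m$ gives $P\le z^{m-1}/\Lambda$. Given the types of such a tuple, $S_1$ misses the rest of $t$ with probability at most $e^{-(|t|-m+1)s_1/n}\le e^{1-z}$. Hence $P'\le z^{m-1}e^{1-z}/\Lambda$. Since $h(y)\le2\sqrt y$,

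$$
H(Y_t\mid S_2,\dots,S_m)\le P\,h(P'/P)\le2\sqrt{PP'}=O(1/\Lambda),
$$

uniformly in $z$. Given the other sets, $S_1$ is uniform with entropy $\Omega(s_1\log n)$. Fano's inequality now gives $T=\Omega(\Lambda s_1\log n)$.

**Upper bound.** We extend the anchor construction of [1]. Let $C$ be a large constant. For each $a\in[m]$, use independent random sets that contain each item independently with probability $1/(s_a+1)$.

Draw $\lceil C\prod_b\max\{1,s_a/s_b\}\rceil$ such sets as anchors. For each anchor, draw $T_a=\lceil Cs_a\ln n\rceil$ further such sets as *rows*, and test the union of the anchor with each row. This takes $O(\Lambda s_1\log n)$ tests in total.

For each anchor with at least a quarter of its tests negative, record the set of items that lie in none of its negative tests. Output the inclusion-maximal recorded sets. Since the $S_a$ are disjoint, the following two facts show that the output is correct.

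*Every recorded set lies inside some $S_b$.* For a recorded anchor, some $S_b$ is missed by the anchor and by at least $T_a/(4m)$ of its rows. Membership of an item $x\notin S_b$ in the rows is independent of which rows miss $S_b$. So $x$ avoids all these rows with probability at most $n^{-C/(8m)}$. For large $C$, a union bound over the polynomially many anchors, types and items shows that w.h.p. this never happens.

*Every $S_a$ is recorded.* An anchor drawn for $a$ misses $S_a$ with probability at least $1/e$. Independently, it meets each other $S_b$ with probability $\Omega(\min\{1,s_b/s_a\})$. For large $C$, with probability at least $1-\delta/2$, every $a$ has an anchor that misses $S_a$ and no other set. Each test of this anchor is negative with probability at least $1/e>1/4$, so w.h.p. a set is recorded for it. That set contains $S_a$, and by the first fact it equals $S_a$. ∎
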